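# On When Secrecy Is Free in Z Interference Networks With Unidirectional Transmitter Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when secrecy can be obtained without loss of rate in a two-tier network. Femtocell transmitters interfere at macrocell receivers and have rate-limited links to macrocell transmitters. First, the binary linear deterministic model is considered, with arbitrary channel matrices and with each macro transmitter able to reach every level of its own receiver. For deterministic femto encoders, the secrecy capacity region is shown to equal the (multi-letter) region achieved by zero-forcing receivers. Without cooperation, this is the linear coding capacity region. For arbitrary stochastic encoders, and at most one cooperative link into each macro transmitter, a Pareto-optimal point of the ordinary capacity region is securely achievable if and only if zero-forcing achieves it. The converses extract subspaces from an arbitrary secure code by means of the polynomial Freiman–Ruzsa theorem. Secrecy is free in all such networks with shift matrices, but it is not free in an explicit network with eight users. Finally, in the scalar Gaussian model, no Pareto-optimal point at which an interfering user has positive rate is securely achievable, whatever the gains and cooperation rates.

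## I. Introduction

A receiver that suffers interference is also a potential eavesdropper. If the interference lies in a subspace that the receiver discards anyway, its own transmitter can fill that subspace with noise, and secrecy costs nothing. This gives a sufficient condition for free secrecy. Its necessity is far from evident, since a secure code may be nonlinear and randomized, and may leak a sublinear number of bits.

The question is raised by the work of Mohapatra, Murthy and Lee [1], [2] on the Z interference channel (Z-IC) with unidirectional transmitter cooperation, which models one femtocell and one macrocell. They found that secrecy is free in the deterministic model under weak or moderate interference, whereas their Gaussian bounds point to a penalty. The present work identifies the reason for each finding, in networks with any number of cells. The main results compare the regions with and without secrecy without computing either.

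### A. Prior works

The deterministic Z-IC with secrecy was studied without cooperation in [3] and with cooperation in [1], [2]. Without secrecy or cooperation, the many-to-one and one-to-many deterministic channels with shift matrices were solved in [4]. Other settings in which secrecy costs no generalized degrees of freedom appear in [5], [6]. These results on free secrecy are obtained by matching a particular scheme to an outer bound.

Structured jamming can outperform Gaussian jamming [7], [8], and its sensitivity to channel knowledge in the Z-IC is studied in [9]. These works show that structure is useful for secrecy. The concern here is whether secrecy forces it. Without secrecy, linear codes are known to be insufficient in network coding [10].

The main tool is the theorem of Gowers, Green, Manners and Tao [11], which proves Marton's polynomial Freiman–Ruzsa (PFR) conjecture. It was applied to Reed–Muller codes in [12]. Subspaces that depend on a conditioning variable must be handled in [12], [13], and a similar difficulty is caused here by the cooperative signal.

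### B. Contributions

The first three results concern the binary deterministic model in which each macro transmitter reaches all levels of its receiver.

1. For deterministic femto encoders and arbitrary cooperation, the secrecy capacity region is the zero-forcing region (Theorem 1). Likewise, for any binary linear deterministic interference channel with deterministic encoders and a private jammer at each receiver, it is the linear coding capacity region (Theorem 2).
2. For arbitrary encoders and at most one link into each macro transmitter, secrecy is free at a Pareto-optimal point if and only if zero-forcing achieves that point (Theorem 3). For one femtocell without cooperation, a quantitative version holds with an absolute constant (Theorem 4).
3. Both outcomes occur. With shift matrices, the regions with and without secrecy are the same explicit polytope (Theorem 5). With general matrices, they can differ (Theorem 6).
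4. In the Gaussian model, secrecy is never free at a Pareto-optimal point where an interfering user has positive rate (Theorem 7).

*Notation:* For a subspace $G$, $A \bmod G$ is the coset containing $A$, and $\xi_G$ is an independent uniform element of $G$. A superscript $\nu$ denotes $\nu$ independent copies, and $(x)^+=\max\{x,0\}$. Information is measured in bits in the deterministic model and in nats in the Gaussian model.

*Organization:* Sec. II describes the model. Secs. III and IV treat the deterministic and Gaussian cases. Sec. V discusses a numerical example, and Sec. VI concludes. The proofs are in the Appendix.

## II. System Model

There are $K$ femtocells, indexed by $i$, and $J$ macrocells, indexed by $j$. Femto transmitter $i$ has a message $W_i$ of rate $r_i$, and macro transmitter $j$ has a message $M_j$ of rate $R_j$. The messages are independent and uniform.

In the *deterministic model*, femto transmitter $i$ sends $x_i\in\mathbb F_2^{q_i}$, and its receiver observes $B_ix_i$. Macro receiver $j$ observes
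$$y_j=u_j+\sum_{i}A_{ji}x_i\in\mathbb F_2^{m_j}. \tag{1}$$
The binary matrices $B_i$ and $A_{ji}$ are arbitrary. The input $u_j$ of macro transmitter $j$ ranges over all of $\mathbb F_2^{m_j}$. For the channel of [1], this assumption is the weak/moderate interference condition $n\le m$.

In the *Gaussian model*, all signals are real scalars. Femto receiver $i$ observes $x_i+z_i'$, and
$$y_j=u_j+\sum_i a_{ji}x_i+z_j. \tag{2}$$
The noises are independent $\mathcal N(0,1)$. Each transmitter has a finite positive limit on its expected power, averaged over the block.

In a code of length $N$, femto transmitter $i$ uses $W_i$ and private randomness to produce its input block $X_i$ and cooperative signals $V_{ji}$. The signal $V_{ji}$ takes at most $2^{NC_{ji}}$ values and reaches macro transmitter $j$ securely before transmission. That transmitter produces its block $U_j$ from $M_j$, $V_j=(V_{ji})_i$ and private randomness. A causality constraint on the links, as in [1], can be met by a delay of one block. Matrices act on blocks letter by letter, and
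$$T_{ji}=A_{ji}X_i,\qquad T_j=\sum_iT_{ji}.$$

The *secrecy constraint* is $I(W;Y_j)=o(N)$ for every $j$, where $W=(W_1,\dots,W_K)$. The following closed regions of rate tuples $(r,R)$ are defined with vanishing average error probability:

- $\mathcal C$ is the capacity region without the secrecy constraint.
- $\mathcal S$ is the secrecy capacity region.
- $\mathcal S_{\rm det}$ is the secrecy capacity region when the femto encoders are deterministic. The macro transmitters may still jam.

A point of $\mathcal C$ is *Pareto-optimal* if no other point of $\mathcal C$ is at least as large in every coordinate.

## III. Secrecy in the Linear Deterministic Model

A zero-forcing receiver discards a subspace $G_j$, and its transmitter cancels the interference that survives. Accordingly, let $\mathcal Z$ be the closed convex hull of the nonnegative tuples satisfying
$$Nr_i\le H(B_iX_i),\qquad NR_j\le Nm_j-\dim G_j,\qquad H(T_{ji}\bmod G_j)\le NC_{ji} \tag{3}$$
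for all $i,j$, for some $N$, some subspaces $G_j\subseteq\mathbb F_2^{Nm_j}$ and some random blocks $X_i$.

Without cooperation, (3) confines $X_i$ to a coset of
$$\Gamma_i=\{x:\ A_{ji}x\in G_j\text{ for all }j\}. \tag{4}$$
The uniform distribution on $\Gamma_i$ is then optimal. Hence, in this case, $\mathcal Z$ is the region of linear codes with linear decoders.

### A. Deterministic femto encoders

The schemes of [2] for the deterministic Z-IC obtain secrecy only by cancellation and by jamming from the macro transmitter. The next theorem determines what these means can achieve in any network.

**Theorem 1.** *In the model (1), for all channel matrices and cooperation rates, $\mathcal S_{\rm det}=\mathcal Z$. Every point of $\mathcal Z$ can be approached with zero error and with $I(W;Y_1,\dots,Y_J)=0$.*

*Proof:* See Appendix C.

*Remarks:*

- No linearity is assumed of the encoders, the decoders or the jamming signals. The subspaces are forced by the secrecy constraint.
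- The Ruzsa distances arising in the proof are small multiples of $N$. The proof therefore relies on the loss in [11] being linear in the distance.

The two-tier topology is not essential to this phenomenon. Consider any $K$-user binary interference channel
$$y_j=u_j+\sum_{i=1}^KA_{ji}x_i,\qquad j=1,\dots,K, \tag{5}$$
in which receiver $j$ decodes $W_j$. Here $u_j$ is an unrestricted jamming input, independent of the messages. Secrecy means $I((W_i)_{i\ne j};Y_j)=o(N)$ for every $j$.

**Theorem 2.** *With deterministic encoders, the secrecy capacity region of (5) is the linear coding capacity region of the channel without jammers or secrecy. That is, it is the closure of the set of tuples satisfying*
$$Nr_j\le\dim(A_{jj}\Gamma_j\bmod G_j)$$
*for some $N$ and some subspaces $\Gamma_i,G_j$ with $A_{ji}\Gamma_i\subseteq G_j$ whenever $i\ne j$.*

*Proof:* See Appendix D.

*Remark:* An outer bound proved only for linear interference alignment schemes is therefore an information-theoretic converse for this secrecy problem.

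### B. Stochastic femto encoders

Now, return to (1) with arbitrary encoders. A femto transmitter can use wiretap coding or jam for other femtocells, so its signal need not be hidden even when its message is. However, its randomness can also be spent on reducing the interference. At a Pareto-optimal point no such reduction is possible, and this leads back to the situation of Theorem 1.

**Theorem 3.** *In the model (1), suppose that for each $j$ at most one of $C_{j1},\dots,C_{jK}$ is positive. A Pareto-optimal point of $\mathcal C$ belongs to $\mathcal S$ if and only if it belongs to $\mathcal Z$. In particular,*
$$\mathcal S=\mathcal C\iff\mathcal Z=\mathcal C.$$

*Proof:* See Appendix E.

*Remarks:*

- The hypothesis restricts only the cooperative links. Each macro receiver may hear any number of femtocells. All networks with one femtocell, and all networks without cooperation, are covered.
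- Without cooperation, the theorem says that secrecy is free if and only if linear codes achieve capacity.

The next result also covers points that are not Pareto-optimal.

**Theorem 4.** *In the model (1), let $K=1$ and let there be no cooperation. For $(r,R)\in\mathcal S$, let $\sigma_j$ be the largest amount by which $R_j$ alone can be increased within $\mathcal C$. Then the $\ell_1$ distance from $(r,R)$ to $\mathcal Z$ is at most $6\sum_j\sigma_j$.*

*Proof:* See Appendix F.

### C. Networks with and without a secrecy penalty

First, consider shift matrices, as in [1], [4]. Number the levels of $x_i$ from the top and those of $y_j$ from the bottom. Femto receiver $i$ sees levels $1,\dots,n_i$ of $x_i$. For $k\le n_{ji}$, level $k$ of $y_j$ receives level $n_{ji}+1-k$ of $x_i$. The gains are arbitrary, subject to $n_{ji}\le m_j$.

**Theorem 5.** *For these networks, $\mathcal S=\mathcal C=\mathcal Z$. A nonnegative tuple lies in this region if and only if there are $d_i(\ell),e_j(k)\in[0,1]$ such that, for all $i,j$,*
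$$r_i\le\sum_{\ell=1}^{n_i}d_i(\ell),\qquad R_j\le m_j-\sum_{k=1}^{m_j}e_j(k),\qquad \sum_{k=1}^{n_{ji}}\big(d_i(n_{ji}+1-k)-e_j(k)\big)^+\le C_{ji}. \tag{6}$$

*Proof:* See Appendix G.

*Remark:* For $K=J=1$, with direct gains $m$ and cross gain $n\le m$, (6) reduces to $r,R\le m$ and $r+R\le2m-n+C$. This is the region of [1], [2].

Next, consider one femtocell and seven macrocells, without cooperation. Index the macrocells, and the seven bits of the femto input $x$, by the nonzero vectors $t\in\mathbb F_2^3$. Let $m_t=3$ and
$$Bx=\sum_tx_t\,t,\qquad A_tx=\big(Bx\bmod\langle t\rangle,\ x_t\big). \tag{7}$$

**Theorem 6.** *In the network (7), the point with $r=3$ and all $R_t=1$ is Pareto-optimal in $\mathcal C$. Every point of $\mathcal Z$ satisfies $7r+\sum_tR_t\le27$. Hence that point is not in $\mathcal S$.*

*Proof:* See Appendix H.

*Remark:* Secrecy can thus cost rate even though each eavesdropper's own transmitter can jam everything that it hears, without disturbing any other receiver.

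## IV. Secrecy in the Gaussian Model

In [1], the interfering user is shown to lose rate when there is no cooperation, and the bounds suggest a penalty in general. The following theorem establishes a penalty for all cooperation rates and arbitrary encoders.

**Theorem 7.** *In the model (2), let $(r,R)\in\mathcal S$, with $r_i>0$ and $a_{ji}\ne0$ for some pair $(i,j)$. Then $(r,R)$ is not Pareto-optimal in $\mathcal C$. In particular, $\mathcal S\ne\mathcal C$ whenever some cross gain is nonzero.*

*Proof:* See Appendix I.

*Remarks:*

- In both models, Pareto optimality removes the benefit of randomizing at the femto transmitters. Over $\mathbb F_2$, the interference can then be hidden in a subspace at no cost. Over $\mathbb R$, hiding it wastes power that the macro transmitter could use for data.
- The theorem concerns exact rates. It is consistent with the equality of sum generalized degrees of freedom found in [2].

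## V. Numerical Example and Discussion

Consider the network (7) with $r=3$ and equal macro rates. The largest common macro rate is as follows.

| Requirement | Common macro rate |
|---|---|
| No secrecy | $1$ |
| Secrecy, deterministic femto encoder | $6/7$ |
| Secrecy, arbitrary encoders | between $6/7$ and $300/301$ |

To achieve $6/7$, encode the message $s\in\mathbb F_2^3$ by
$$x_{100}=s_1,\quad x_{010}=s_3,\quad x_{001}=s_2,\quad x_{011}=s_2+s_3,$$
with the other bits zero. Then $Bx=s$, and the interference has dimension two at every macro receiver except $t=100$. By symmetry, the exceptional receiver can be rotated over time. Theorems 1 and 6 give the matching converse for deterministic encoders.

For arbitrary encoders, suppose that the common rate $1-\sigma$ is securely achievable. Since $r+R_t\le4$ in $\mathcal C$ (Appendix H), every $\sigma_t$ is at most $\sigma$. Theorems 4 and 6 give $28-7\sigma\le27+7\cdot42\sigma$, so $\sigma\ge1/301$.

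Cooperation removes this penalty. With links of rate $1/7$, the extra interfering bit can be sent to the exceptional macro transmitter and canceled. All macro users then achieve rate $1$ with perfect secrecy.

## VI. Conclusions

In the model (1), secrecy by jamming and cancellation achieves exactly the zero-forcing rates. With at most one link into each macro transmitter, stochastic encoding adds no Pareto-optimal point of the capacity region. In the Gaussian model, secrecy is not free at any Pareto-optimal point where an interfering user has positive rate.

Two questions are not settled here. The first is whether Theorem 3 holds with several links into a macro transmitter. The second is whether stochastic encoders can achieve points outside $\mathcal Z$ that are not Pareto-optimal in $\mathcal C$.

## Appendix

### A. Two lemmas on additive masking

All variables in this subsection are finitely valued, and sums are in $\mathbb F_2^n$. For independent $A,B,C$, the Kaimanovich–Vershik inequality [14] states that
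$$H(A+B+C)-H(A+B)\le H(B+C)-H(B). \tag{8}$$
For a subspace $G$ determined by a variable $Q$, define
$$\delta_G(A|Q)=H(A+\xi_G|Q)-H(A|Q)=\mathbb E\dim G-H(A\,|\,A\bmod G,\,Q).$$
This measures how far $A$ is from being invariant under $G$. For subspaces determined by $Q$,
$$\mathbb E\dim G\le H(A|Q)+\delta_G(A|Q), \tag{9}$$
$$\delta_G(A|Q)\le\delta_G(A|Q,Q')\le\delta_G(A|Q)+I(A;Q'|Q), \tag{10}$$
$$\delta_{G+G'}(A|Q)\le\delta_G(A|Q)+\delta_{G'}(A|Q), \tag{11}$$
$$\delta_{G'}(A|Q)=\delta_G(A|Q)+\delta_{G'/G}(A\bmod G\,|\,Q)\quad\text{if }G\subseteq G'. \tag{12}$$
Here (11) follows from (8), and the others follow from the definition. The last term of (12) lies between $0$ and $\mathbb E\dim(G'/G)$.

For independent $A,B$, let $d[A;B]=H(A+B)-\frac12H(A)-\frac12H(B)$. The PFR theorem [11, Theorem 1.8] states that there is a subspace $G$ with $d[A;\xi_G]\le6\,d[A;B]$. Equivalently,
$$H(A\bmod G)+\delta_G(A)\le6\,\big[2H(A+B)-H(A)-H(B)\big]. \tag{13}$$

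The first lemma adapts (13) to summands of very different entropies. The pigeonhole argument over iterated sums is familiar from the asymmetric Balog–Szemerédi–Gowers theorem [15] and from [16].

**Lemma 1.** *Let $T,U$ be independent. For every integer $L\ge1$ there is a subspace $G$ with*
$$H(T\bmod G)+\delta_G(U)\le 12n/L+2^L\,I(T;T+U).$$

*Proof:* Let $S_k$ be a sum of $k$ independent copies of $T$. Since $0\le H(S_k)\le n$, some $k\in\{1,2,4,\dots,2^{L-1}\}$ satisfies $H(S_{2k})-H(S_k)\le n/L$. By (13), there is $G$ with
$$H(S_k\bmod G)+\delta_G(S_k)\le12n/L.$$
Clearly $H(T\bmod G)\le H(S_k\bmod G)$. Repeated use of (8) gives
$$\delta_G(U)\le H(U+S_k+\xi_G)-H(U)\le\delta_G(S_k)+H(U+S_k)-H(U)\le\delta_G(S_k)+k\,I(T;T+U).$$
Combining these bounds proves the lemma. ∎

With cooperation, Lemma 1 gives a subspace that depends on the cooperative signal, which the receiver does not know. The second lemma reduces this dependence to a negligible amount of information.

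**Lemma 2.** *For every $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. Let $T,U$ be conditionally independent given $V$, and let $E=T+U$. There are a variable $Q$, generated from $(T,V)$ with fresh randomness, and a subspace $G=G(Q)$ such that $T\bmod G$ is a function of $(V,Q)$ and*
$$I(T,V;Q)+\delta_G(E|Q)\le\epsilon n+c_\epsilon I(T,V;E)+2\log(1+n).$$

*Proof:* Put $\eta=I(T,V;E)$. Fix integers $L,l\ge1$, and set $k=l^2$ and $\alpha=12n/L+2^L\eta$. Apply Lemma 1 given each value $v$ of $V$. By (8), adding an independent variable does not increase $\delta$. Hence there are subspaces $G_v$ with
$$H(T\bmod G_V\,|\,V)+\delta_{G_V}(E|V)\le\alpha.$$

*Step 1: sums of subspaces.* Given $E$, draw $V^{(1)},\dots,V^{(k)}$ independently from the law of $V$ given $E$. Call this tuple $Q_0$, and let $F_0=\sum_sG_{V^{(s)}}$. Then $I(E;Q_0)\le k\eta$ and $I(V;Q_0)\le\eta$. By (10) and (11),
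$$\delta_{F_0}(E|Q_0)\le k(\alpha+k\eta). \tag{14}$$
For any collection of subspaces, the dimensions that each adds to the sum of the others total at most $n$. Since $V,V^{(1)},\dots,V^{(k)}$ are exchangeable,
$$\mathbb E\dim\big(G_V/(G_V\cap F_0)\big)\le n/k. \tag{15}$$

*Step 2: intersections of subspaces.* The subspace $F_0$ depends on $E$, whereas the required subspace may depend only on $(T,V)$. Given $V$, draw $Q'=(Q_1,\dots,Q_l)$ independently from the law of $Q_0$ given $V$. Let $F_1,\dots,F_l$ be the corresponding subspaces, and set $G=F_1\cap\dots\cap F_l$. Then $I(V;Q')\le l\eta$. By (15), $\mathbb E\dim((G_V+G)/G)\le ln/k$. Therefore
$$H(T\bmod G\,|\,V,Q')\le\alpha+n/l. \tag{16}$$
The subspaces $F_0,\dots,F_l$ are exchangeable. The argument for (15), applied to their annihilators, gives $\mathbb E\dim((G+F_0)/F_0)\le n/l$. Also, $I(E;Q'|Q_0)\le I(V;Q')$. Hence (10), (12) and (14) yield
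$$\delta_G(E|Q')\le\delta_{G+F_0}(E|Q',Q_0)\le\delta_{F_0}(E|Q',Q_0)+n/l\le k(\alpha+k\eta)+l\eta+n/l.$$

*Step 3: removing the remaining uncertainty.* Order the cosets of $G$ by decreasing probability of containing $T$, given $(V,Q')$. Let $\Lambda$ be the position of $T\bmod G$ in this order. The coset in position $\lambda$ has probability at most $1/\lambda$, so $\mathbb E\log\Lambda\le\alpha+n/l$ by (16). Comparison with the distribution proportional to $1/\lambda$ on $\{1,\dots,2^n\}$ gives
$$H(\Lambda)\le\alpha+n/l+\log(1+n).$$
Take $Q=(Q',\Lambda)$. Then $(V,Q)$ determines $T\bmod G$, and
$$I(T,V;Q)+\delta_G(E|Q)\le3n/l+(k+2)\alpha+(k^2+2l)\eta+2\log(1+n).$$
Choosing first $l$ and then $L$ large completes the proof. ∎

### B. Preliminaries for the converses

*Rates achievable without secrecy.* A *scheme* of length $N$ consists of independent tuples $(X_i,(V_{ji})_j)$ obeying the link constraints, and of blocks $U_j$ generated from $V_j$ and private randomness. Put $E_j=T_j+U_j$. Then
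$$\Big(\big(\tfrac1NH(B_iX_i)\big)_i,\ \big(m_j-\tfrac1NH(E_j)\big)_j\Big)\in\mathcal C. \tag{17}$$
To see this, treat a block as one letter. Each femto transmitter uses a random codebook with the given letter distribution, and macro transmitter $j$ adds a uniform random codeword to $U_j$. Averaged over the codebooks, receiver $j$ sees a memoryless channel with additive noise $E_j$.

Since $\mathcal C$ is convex, (17) also holds with all entropies conditioned on a variable $D$, provided that the conditional law for each value of $D$ is a scheme.

*Fixing the macro messages.* Take a sequence of secure codes for $(r,R)$. By Fano's inequality and secrecy,
$$H(Y_j|M_j)\le N(m_j-R_j)+o(N),\qquad I(W;Y_j|M_j)\le N\eta_N,$$
for some positive $\eta_N\to0$. Fix $M_j$ at the value $\mu$ that minimizes
$$H(Y_j|M_j=\mu)+\eta_N^{-1/2}I(W;Y_j|M_j=\mu).$$
The result is a scheme satisfying
$$H(E_j)\le N(m_j-R_j)+o(N),\qquad I(W;E_j)=o(N),\qquad I(W_i;B_iX_i)\ge Nr_i-o(N). \tag{18}$$
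Write $\Omega_i=(W_i,X_i,(V_{ji})_j)$ and $\Omega=(\Omega_i)_i$. Represent $U_j$ as a function of $V_j$ and an independent, finitely valued variable $\omega_j$.

*Absorbing one femtocell.* A variable $Q$ is *local* if it is produced in finitely many rounds, each of which uses only one $\Omega_i$, the earlier outputs and fresh randomness. Given a local $Q$, all the $\Omega_i$ and $\omega_j$ remain independent, since their joint distribution still factorizes.

A pair $(Q,G)$ with $G=G(Q)$ is *admissible for receiver $j$* if $Q$ is local, $I(\Omega;Q)=o(N)$ and $\delta_G(E_j|Q)=o(N)$. For such a pair,
$$I(W_i;E_j|Q)\le I(W_i;E_j)+I(\Omega;Q)=o(N). \tag{19}$$
Femtocell $i$ is *absorbed* if $T_{ji}\bmod G$ is a function of $(V_{ji},Q)$. It stays absorbed when $Q$ is extended and $G$ is enlarged.

**Lemma 3.** *If $(Q,G)$ is admissible and $I(\Omega_i;E_j\bmod G\,|\,Q)=o(N)$, then there is an admissible pair $(Q^+,G^+)$, with $Q^+$ extending $Q$ and $G^+\supseteq G$, for which femtocell $i$ is absorbed.*

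*Proof:* Given $(Q,V_{ji})$, the variable $E_j-T_{ji}$ is independent of $\Omega_i$. For each value of $Q$, apply Lemma 2 in the quotient by $G$, with $T=T_{ji}\bmod G$ and $V=V_{ji}$. Append the resulting variable to $Q$, and let $G^+$ be the preimage of the resulting subspace. Averaging over $Q$, and letting $\epsilon\to0$ slowly with $N$, gives
$$I(\Omega;Q^+|Q)+\delta_{G^+/G}(E_j\bmod G\,|\,Q^+)=o(N).$$
Admissibility follows from (10) and (12). ∎

**Lemma 4.** *Suppose that, for each $j$, every admissible pair can be extended, along a subsequence, to one that absorbs all femtocells. Then $(r,R)\in\mathcal Z$.*

*Proof:* Treat the receivers in turn, starting each from the current $Q$ and the zero subspace. This produces one local $Q$ and subspaces $G_j(Q)$. By (9) and (18),
$$\mathbb E\dim G_j\le N(m_j-R_j)+o(N),\qquad H(B_iX_i|Q)\ge Nr_i-o(N).$$
For every value $q$ of $Q$, absorption gives $H(T_{ji}\bmod G_j\,|\,Q=q)\le NC_{ji}$. Thus each $q$ yields a tuple of the form (3). Averaging over $q$ and letting $N\to\infty$ proves the claim. ∎

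### C. Proof of Theorem 1

For achievability, take blocks and subspaces satisfying (3), and code over $\nu$ blocks. Among the typical sequences for $X_i$, femto transmitter $i$ keeps one for each image under $B_i$. This gives at least $2^{\nu(H(B_iX_i)-o(1))}$ codewords, which its receiver distinguishes without error.

Over the link, it sends the sequence of cosets $T_{ji}\bmod G_j$. This sequence is constant if $C_{ji}=0$. Otherwise it takes at most $2^{\nu(NC_{ji}+o(1))}$ values, and the excess is removed by adding $o(\nu)$ idle channel uses.

Macro transmitter $j$ identifies its message with a sequence of cosets of $G_j$. In each block it knows $T_j\bmod G_j$, and it chooses $U_j$ uniformly among the vectors for which $U_j+T_j$ lies in the desired coset. Whatever the femto inputs, the outputs are then independent and uniform on the desired cosets. This gives zero error and perfect secrecy, and time sharing preserves both.

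For the converse, $\Omega_i$ is a function of $W_i$. By (19), the hypothesis of Lemma 3 holds for every $i$ and every admissible pair. Hence $K$ applications of Lemma 3 absorb all femtocells, and Lemma 4 completes the proof. ∎

### D. Proof of Theorem 2

For achievability, use the linear code and let jammer $j$ send $\xi_{G_j}$.

For the converse, put $T_j=\sum_{i\ne j}A_{ji}X_i$. The encoders are deterministic, so Fano's inequality and secrecy give
$$I(T_j;T_j+U_j)=I((W_i)_{i\ne j};Y_j|W_j)=o(N).$$
Lemma 1, with $L\to\infty$ slowly, gives $G_j$ with $H(T_j\bmod G_j)+\delta_{G_j}(U_j)=o(N)$. By independence of the inputs, $H(A_{ji}X_i\bmod G_j)=o(N)$ for each $i\ne j$. Moreover,
$$Nr_j-o(N)\le H(A_{jj}X_j+U_j)-H(U_j)\le H(A_{jj}X_j\bmod G_j)+\delta_{G_j}(U_j).$$
Let $\Gamma_j=\{x:A_{kj}x\in G_k\text{ for all }k\ne j\}$. Then $H(X_j\bmod\Gamma_j)=o(N)$. Therefore
$$H(A_{jj}X_j\bmod G_j)\le\dim(A_{jj}\Gamma_j\bmod G_j)+o(N),$$
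which completes the proof. ∎

### E. Proof of Theorem 3

By Theorem 1, $\mathcal Z\subseteq\mathcal S$. Conversely, let $(r,R)\in\mathcal S$ be Pareto-optimal in $\mathcal C$, and take a scheme satisfying (18). Fix a receiver $j$ and an admissible pair $(Q,G)$. Let $\mathcal N$ be the set of femtocells that are not absorbed, which is constant along a subsequence. By Lemma 4, it suffices to show that one more femtocell can be absorbed whenever $\mathcal N\neq\emptyset$.

Relabel the femtocells so that $C_{ji}=0$ for $i>1$. Define
$$b_1=(T_{j1}+U_j)\bmod G,\qquad b_i=T_{ji}\bmod G\quad(i>1).$$
Then $E_j\bmod G=\sum_ib_i$, and each $b_i$ is a function of $(\Omega_i,Q,\omega_j)$. This is where the assumption on the links is used. Put
$$\beta_i=H(b_i|W_i,Q,\omega_j),$$
and pass to a subsequence along which every $\beta_i/N$ converges.

*Case 1: $\beta_i=o(N)$ for some $i\in\mathcal N$.* Given $Q$, the variable $\Omega_i$ is independent of $\omega_j$ and the other femtocells. Conditioning on these and using (19) gives
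$$I(\Omega_i;E_j\bmod G\,|\,Q)\le I(W_i;E_j|Q)+\beta_i=o(N).$$
Lemma 3 then absorbs femtocell $i$.

*Case 2: for some $\epsilon>0$, $\beta_i\ge2\epsilon N$ for all $i\in\mathcal N$ and all large $N$.* It will be shown that this contradicts Pareto optimality.

If femtocell $1$ is absorbed, replace $U_j$ by a fixed representative of the coset $T_{j1}\bmod G$, which is a function of $(V_{j1},Q)$. Otherwise leave $U_j$ unchanged. Let $E'$ be the resulting sum $T_j+U_j$. In both situations,
$$E'\bmod G=\sum_{i\in\mathcal N}b_i+\text{a function of }Q. \tag{20}$$
The replacement only removes an independent summand modulo $G$. Hence
$$H(E'|Q)\le\mathbb E\dim G+H(E_j\bmod G\,|\,Q)=H(E_j|Q)+\delta_G(E_j|Q)\le H(E_j)+o(N). \tag{21}$$

The following form of privacy amplification [17] is now used. If $A$ is a binary vector and $\gamma<H(A|B)$, then a uniformly random linear map $\phi$ with $\lceil\gamma\nu\rceil$ output bits satisfies
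$$H(\phi(A^\nu)\,|\,B^\nu,\phi)=\gamma\nu-o(\nu).$$

Fix $N$ and take $\nu$ independent copies of all the variables. Embed each quotient space linearly in $\mathbb F_2^{Nm_j}$, and let $\gamma=\epsilon N$. By averaging, there is a single $\phi$ such that the hashes $\Phi_i=\phi(b_i^\nu)$ satisfy
$$H(\Phi_i\,|\,W_i^\nu,Q^\nu,\omega_j^\nu)=\epsilon N\nu-o(\nu)\qquad\text{for all }i\in\mathcal N. \tag{22}$$
Let $D=(Q^\nu,\omega_j^\nu,(\Phi_i)_{i\in\mathcal N})$. Given $D$, the femtocells are still independent, so the conditional law is a scheme of length $N\nu$. Its rates are bounded as follows.

- By (22), $I(W_i^\nu;D)\le\nu I(W_i;Q)+o(\nu)$ for every $i$. With (18), this gives
$$H((B_iX_i)^\nu|D)\ge\nu I(W_i;B_iX_i)-I(W_i^\nu;D)\ge\nu\,(Nr_i-o(N))-o(\nu).$$
- For $k\ne j$, $H(E_k^\nu|D)\le\nu H(E_k)$.
- By (20) and linearity, $D$ determines $\phi((E'\bmod G)^\nu)$. Given $(Q^\nu,\omega_j^\nu)$, this vector is a translate of the sum of the independent $\Phi_i$. Its conditional entropy is therefore at least $\epsilon N\nu-o(\nu)$. By (21),
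$$H((E')^\nu|D)\le\nu\,\big(H(E_j)-\epsilon N+o(N)\big)+o(\nu).$$

Apply (17), and let $\nu\to\infty$ and then $N\to\infty$. It follows that $R_j$ can be increased by $\epsilon$ within $\mathcal C$, with no other rate decreased. This is the required contradiction.

Thus Case 1 always occurs, and $(r,R)\in\mathcal Z$. For the last assertion, $\mathcal C$ is compact, so each of its points is dominated by a Pareto-optimal point. Also, $\mathcal Z$ is closed under decreasing the rates. ∎

### F. Proof of Theorem 4

Take a scheme satisfying (18). Here $T_j$ and $U_j$ are independent. Fix $j$, and let $D=T_j+U_j'$, where $U_j'$ is an independent copy of $U_j$. Then $I(W;D)=o(N)$, so $H(B_1X_1|D)\ge Nr-o(N)$.

Apply (17), conditioned on $D$, with every $U_k$ replaced by zero. Since $H(T_k|D)\le H(E_k)$, no rate decreases in the limit. The definition of $\sigma_j$ then gives
$$H(T_j|E_j)=H(T_j|D)\ge N(m_j-R_j-\sigma_j)-o(N)\ge H(E_j)-N\sigma_j-o(N).$$
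Now $H(E_j)-H(T_j|E_j)=2H(T_j+U_j)-H(T_j)-H(U_j)$. By (13), there is $G_j$ with
$$H(T_j\bmod G_j)+\delta_{G_j}(T_j)\le6N\sigma_j+o(N).$$
With $\Gamma_1$ as in (4),
$$\dim B_1\Gamma_1\ge H(B_1X_1)-\sum_jH(T_j\bmod G_j),\qquad \dim G_j\le H(E_j)+\delta_{G_j}(T_j).$$
The rate deficits of this linear code therefore total at most $6\sum_j\sigma_j+o(1)$. ∎

### G. Proof of Theorem 5

Since $\mathcal Z\subseteq\mathcal S\subseteq\mathcal C$, it suffices to show that the region (6) contains $\mathcal C$ and is contained in $\mathcal Z$. For any code, let $X_i(\ell)$ and $T_j(k)$ denote levels over the whole block, and set
$$Nd_i(\ell)=H\big(X_i(\ell)\,\big|\,X_i(1),\dots,X_i(\ell-1)\big),$$
$$Ne_j(k)=H\big(T_j(k)\,\big|\,T_j(k+1),\dots,T_j(m_j),V_j\big).$$
Fano's inequality gives $Nr_i\le H(B_iX_i)+o(N)$ and
$$NR_j\le I(M_j;Y_j|V_j)+o(N)\le Nm_j-H(T_j|V_j)+o(N).$$
These are the first two bounds in (6), up to $o(1)$.

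Let $\ell=n_{ji}+1-k$. Conditioning further on the other femtocells and on the levels of $X_i$ above $\ell$ gives
$$Ne_j(k)\ge H\big(X_i(\ell)\,\big|\,X_i(1),\dots,X_i(\ell-1),V_{ji}\big).$$
Hence
$$N\big(d_i(\ell)-e_j(k)\big)^+\le I\big(X_i(\ell);V_{ji}\,\big|\,X_i(1),\dots,X_i(\ell-1)\big).$$
These terms sum to at most $H(V_{ji})\le NC_{ji}$. Passing to a convergent subsequence of $(d,e)$ proves the outer bound.

Conversely, let level $\ell$ of $X_i$ carry independent uniform bits in the first $\lfloor Nd_i(\ell)\rfloor$ channel uses, and zeros afterwards. Let $G_j$ be spanned by the first $\lceil Ne_j(k)\rceil$ coordinates of each level $k$. Then
$$H(T_{ji}\bmod G_j)=\sum_{k\le n_{ji}}\big(\lfloor Nd_i(n_{ji}+1-k)\rfloor-\lceil Ne_j(k)\rceil\big)^+\le NC_{ji}.$$
As $N\to\infty$, the rates in (3) approach those in (6). ∎

### H. Proof of Theorem 6

To send $s\in\mathbb F_2^3$, set $x_t=1$ exactly when $s\notin\{0,t\}$. The seven nonzero vectors sum to zero, so $Bx=s$. Macro transmitter $t$ sends one bit on its third level. Its receiver reads $s\bmod\langle t\rangle$ on the first two levels, computes $x_t$ from it, and recovers the bit. This achieves $r=3$ and all $R_t=1$.

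For any code, $H(A_tX)\ge H(BX)-N$. Hence $r+R_t\le4$ throughout $\mathcal C$. As $r\le3$, the point is Pareto-optimal.

Next, take subspaces satisfying (3), and define $\Gamma$ by (4). After passing to a subspace of $\Gamma$, it may be assumed that $B$ is injective on $\Gamma$ and that $\dim\Gamma\ge Nr$. View $Bx$ as the $3\times N$ matrix $\sum_tt\,x_t^{\mathsf T}$, where $x_t\in\mathbb F_2^N$. Let
$$F_t=\{v\in\mathbb F_2^N:\ \text{some }x\in\Gamma\text{ has }Bx=t\,v^{\mathsf T}\text{ and }x_t=0\}.$$
Then $\dim G_t\ge\dim A_t\Gamma=\dim\Gamma-\dim F_t$.

Suppose that $v$ lies in every $F_t$. For each $s\in\mathbb F_2^3$ there is a unique $x(s)\in\Gamma$ with $Bx(s)=s\,v^{\mathsf T}$. It is linear in $s$, and $x_t(t)=0$ for all $t$. Let $f_1,f_2,f_3$ be the standard basis. Row $c$ of $Bx(f_c)$ gives $v=\sum_tt_c\,x_t(f_c)$. Summing over the three values of $c$ yields
$$v=3v=\sum_tx_t(t)=0.$$
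The seven subspaces $F_t$ thus intersect trivially, so $\sum_t\dim F_t\le6N$. Consequently,
$$N\sum_tR_t\le21N-7Nr+6N.$$
The point above has $7r+\sum_tR_t=28$. It lies outside $\mathcal Z$, and by Theorem 3 it lies outside $\mathcal S$. ∎

### I. Proof of Theorem 7

Suppose that $(r,R)$ is Pareto-optimal, and take a sequence of secure codes for it. Below, $Z$ and its primed versions are independent standard Gaussian vectors in $\mathbb R^N$.

As in (17), random coding over blocks achieves the rates $I(X_k;X_k+Z')/N$ for the femtocells and $I(M_l;Y_l)/N$ for the macrocells, without secrecy. This remains true for any auxiliary variable $M_l$ independent of the femtocells, and any $U_l$ generated from $(M_l,V_l)$ within the power limit.

Drop the index $j$. Let $P$ be the power limit of macro transmitter $j$, and write
$$T=\sum_ka_{jk}X_k,\qquad Y_t=U+T+\sqrt t\,Z\quad(t\ge1),\qquad Y=Y_1.$$

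The following estimate, in the spirit of [18], is used repeatedly. Let $Z$ be independent of square-integrable $(A,D)$, let $p$ be the density of $A+\sqrt tZ$, and let $\rho=\nabla\ln p(A+\sqrt tZ)$ be its score. The Hessian of $-\ln p$ is at most the identity. Since entropy is at most cross-entropy,
$$h(A+D+\sqrt tZ)\le h(A+\sqrt tZ)-\mathbb E\langle\rho,D\rangle+\tfrac12\mathbb E|D|^2. \tag{23}$$
Also, $\mathbb E|\rho|^2\le N$. Applying (23) in both directions shows that a perturbation with $\mathbb E|D|^2=o(N)$ changes the entropy by $o(N)$. The same statements hold given $M$.

*Step 1: the interference itself is hidden.* Pareto optimality forces $I(X_k;X_k+Z')\le Nr_k+o(N)$ for every $k$. With Fano's inequality,
$$I(X_k;X_k+Z'|W_k)=o(N).$$
Let $\Psi_k=(W_k,X_k+Z_k')$ and $\Psi=(\Psi_k)_k$. The I-MMSE identity [19], together with the monotonicity of the MMSE in the SNR, gives
$$\mathbb E\big|X_k-\mathbb E[X_k|\Psi_k]\big|^2\le2I(X_k;X_k+Z'|W_k)=o(N).$$
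Hence $\hat T=\mathbb E[T|\Psi]$ satisfies $\mathbb E|T-\hat T|^2=o(N)$. Moreover, uniformly in $t\ge1$,
$$I(\Psi;Y_t,M)\le I(W;Y)+H(M|Y)+\sum_kI(X_k;X_k+Z'|W_k)=o(N). \tag{24}$$

*Step 2: the scores are nearly orthogonal to the interference.* For $|\tau|\le1$, Step 1 gives
$$h(Y_t+\tau T)\ge h(Y_t+\tau\hat T\,|\,\Psi)-o(N)=h(Y_t|\Psi)-o(N)\ge h(Y_t)-o(N).$$
The same chain holds given $M$. Compare this with (23), and let $\tau\to0$ slowly with either sign. If $\rho_t$ is the score of $Y_t$ and $\rho_M$ is the score of $Y$ given $M$, then
$$\mathbb E\langle\rho_t,T\rangle=o(N)\ \text{ uniformly in }t,\qquad \mathbb E\langle\rho_M,T\rangle=o(N). \tag{25}$$

*Step 3: a lower bound on the Fisher information.* Put $a=a_{ji}$ and $\kappa=2a^2r_i>0$. By independence of the femto inputs and (24),
$$\begin{aligned}Nr_i-o(N)&\le h(T/a+Z')-h(Z')\le I(\hat T;\hat T/a+Z')+o(N)\\&\le I(\hat T;\hat T/a+Z'\,|\,Y_t)+o(N)\le\frac{\operatorname{mmse}(\hat T|Y_t)}{2a^2}+o(N).\end{aligned}$$
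Hence $\operatorname{mmse}(T|Y_t)\ge\kappa N-o(N)$.

Estimate $T$ by $Y_t+(P+t)\rho_t$. Since $\mathbb E\langle\rho_t,Y_t\rangle=-N$, (25) gives
$$\kappa N-o(N)\le\mathbb E\big|U+\sqrt tZ+(P+t)\rho_t\big|^2\le(P+t)^2\,\mathbb E|\rho_t|^2-N(P+t)+o(N).$$
Therefore, uniformly for bounded $t$,
$$\mathbb E|\rho_t|^2\ge\frac N{P+t}+\frac{\kappa N}{(P+t)^2}-o(N). \tag{26}$$

*Step 4: a better code.* Fix $\epsilon\in(0,1)$ and put $\theta=1-\epsilon$. Replace $U$ by $\theta U+S$, where $S\sim\mathcal N(0,(1-\theta^2)P\,I_N)$ is independent and carries additional data. The power limit is respected, and no other receiver is affected.

The new output $Y'$ has the law of $\theta Y_s+\epsilon T$, where $P+s=(1+P)/\theta^2$. Conditioning on $\Psi$ as in Step 2, and then using de Bruijn's identity and (26), gives
$$\begin{aligned}h(Y')&\ge h(Y_s)+N\ln\theta-o(N)\\&=h(Y)+\frac12\int_1^s\mathbb E|\rho_t|^2\,dt+N\ln\theta-o(N)\\&\ge h(Y)+\frac{N\kappa(1-\theta^2)}{2(1+P)}-o(N).\end{aligned}$$
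Since $\rho_M=-\mathbb E[Z|Y,M]$, (25) gives
$$\mathbb E\langle\rho_M,U\rangle=-N+\mathbb E|\rho_M|^2+o(N)\le o(N).$$
Thus, by (23),
$$h(Y'|M,S)=h(Y-\epsilon U\,|\,M)\le h(Y|M)+\tfrac12\epsilon^2NP+o(N).$$
Subtracting the last bound from the bound on $h(Y')$ yields
$$\frac1NI(M,S;Y')\ge R_j+\frac{\kappa(2\epsilon-\epsilon^2)}{2(1+P)}-\frac{\epsilon^2P}{2}-o(1).$$
For small $\epsilon$, the limit exceeds $R_j$. This contradicts Pareto optimality.

Finally, $\mathcal C$ is compact and contains points with $r_i>0$, so it contains a Pareto-optimal point with $r_i>0$. If some $a_{ji}\ne0$, that point is not in $\mathcal S$. ∎
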